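\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\veps}{\bm{\varepsilon}}
\newcommand{\ybar}{\bar{\bm{y}}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mQ}{\bm{Q}}

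\title{Identifying Nonlinear Interventional State Space Models\\ Without Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventional state-space models (iSSMs) describe a latent process that is perturbed by hard interventions and recorded through an unknown injective map. \citet{tolle2026} proved that, under nonlinear dynamics, the latents are identifiable (i)~up to an affine map when transitions are Gaussian, and (ii)~up to permutation, scaling, and shift when the interventions separate the coordinates. Their proof changes variables between two latent spaces and differentiates the resulting identities. We give a shorter, self-contained proof that does neither. For~(i), the constant function and the latent coordinates of any parameterization form a basis of one vector space, which is determined by the likelihood ratios of the transitions. For~(ii), we subtract one conditional-mean identity from another. The proof gives the original theorems in full, needs only continuous emissions and dynamics, and also identifies the latent dimension.
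\end{abstract}

\section{Introduction}

Stimulation experiments are meant to reveal how the variables of a neural circuit act on one another. A state-space model fitted to such an experiment can answer this question only if the data determine its latent coordinates. \citet{nejat2025} introduced interventional state-space models (iSSMs) for this purpose, and proved identifiability for linear dynamics and piecewise-linear emissions.

\citet{tolle2026} removed both restrictions. Given two equivalent models with emissions $f$ and $\hat f$, they form the map $\hat f^{-1}\circ f$ and relate the two transition densities through it. A mixed second derivative shows that its Jacobian is constant. A further Jacobian computation shows that this constant matrix respects the intervention targets.

In this work, we obtain the same conclusions from linear algebra. Regard the latent coordinates as functions of the noiseless signal. Two Gaussians with a common covariance have an affine log-likelihood ratio, and an injective emission preserves likelihood ratios. Consequently,
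\begin{equation}
\operatorname{span}\{1,\ \text{log-likelihood ratios of transitions}\}
=\operatorname{span}\{1,\ \text{latent coordinates}\}.
\label{eq:idea}
\end{equation}
The left side depends only on the distribution of the data. Two equivalent models therefore supply two bases of the same space, and the change of basis is the required affine map. Its existence, its invertibility, and the equality of the latent dimensions all come from this one observation. The interventional step then takes a single subtraction.

\section{Related Work}

The affine step and the interventional step have separate histories.

\paragraph{Affine identifiability without interventions.}
The principle behind Eq.~\eqref{eq:idea} is classical. The span of the constants and the log-likelihood ratios goes back to \citet{dynkin1951}, and the canonical statistic of a minimal exponential family is known to be unique up to an affine map \citep[Lemma~8.1]{bn1978}. See also \citet{ghosh1969} on maps that preserve normality. Differences of log-densities entered nonlinear ICA through \citet{hyvarinen2016} and \citet{khemakhem2020}.

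The closest earlier result is Theorem~4 of \citet{lachapelle2022}, which adapts the argument of \citet{khemakhem2020} to time series with diffeomorphic emissions. After whitening the noise, it essentially contains the affine theorem of \citet{tolle2026}. Our non-degeneracy condition is the Gaussian case of its sufficient-variability condition. \citet{xi2023} treat exponential families without smoothness, assuming that all emissions have the same image. \citet{balsells2026} use an argument of the same type to recover the latent dimension of switching systems.

\paragraph{Refinement via interventions.}
The plan of removing the observation noise, proving affine identifiability, and then using the interventions is due to \citet{nejat2025}. From \citet{tolle2026} we take two further ideas: applying completeness to one time point at a time, and comparing conditional means to obtain Eq.~\eqref{eq:masks} below.

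Our contribution is the shorter proof. None of the results above is used as a lemma.

\section{Methods}

\subsection{General Interventional State Space Models}
\label{sec:model}

We work in the setting of \citet{tolle2026}. A latent state $\vx_t\in\R^D$ produces a noiseless signal $\ybar_t=f(\vx_t)\in\R^N$, with $f$ injective, and
\begin{equation}
\vy_t\sim K(\,\cdot\mid\ybar_t),\qquad
\vx_{t+1}=\mD_{\vu_t}\,g(\vx_t)+\mB\vu_t+\veps_t .
\label{eq:model}
\end{equation}
The observations $\vy_t$ are conditionally independent given $\ybar_{1:T}$. The noise $\veps_t$ has a finite mean and is independent of $(\vx_t,\vu_t)$. The mask $\mD_{\vu}$ is diagonal, with entry $m_j(\vu)=1$ if $(\mB\vu)_j=0$ and $m_j(\vu)=0$ otherwise. Thus $\mD_0=\mI$.

Inputs are exogenous and observed, and all laws are taken conditionally on them. \emph{Regime} $\vu$ refers to a transition with $\vu_t=\vu$. The set $\cU$ of available regimes contains the intervention-free regime $0$.

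Hats mark a second parameterization, which has the same kernel $K$ and latent dimension $\hat D$. When the two noiseless laws agree, we read both latent trajectories off the same signal, so that $f(\vx_t)=\ybar_t=\hat f(\hat{\vx}_t)$. Identities such as $\hat{\vx}_t=\psi(\vx_t)$ are meant in this sense.

\subsection{Theoretical Results}
\label{sec:theory}

We keep the three steps and the theorem numbering of \citet{tolle2026}. Primes mark hypotheses that replace theirs; Sec.~\ref{sec:original} checks that theirs imply ours. All proofs are in App.~\ref{app:proofs}. Step~1 removes the observation noise.

\begin{assumption}[Bounded completeness]
\label{as:complete}
The only finite signed measure $\mu$ on $\R^N$ with $\int K(E\mid\vz)\,\mu(d\vz)=0$ for all Borel sets $E$ is $\mu=0$.
\end{assumption}

\begin{proposition}[Recovery of noiseless observations]
\label{prop:denoise}
Under Assumption~\ref{as:complete}, two parameterizations with the same law of $\vy_{1:T}$ have the same law of $\ybar_{1:T}$.
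\end{proposition}

Steps~2 and~3 rely on the same property of the dynamics.

\begin{definition}[Non-degeneracy]
A map $g:\R^D\to\R^D$ is \emph{non-degenerate} if $\vv^\top g$ is constant only for $\vv=0$. Equivalently, no affine hyperplane contains its range.
\end{definition}

\begin{theorem}[Affine identifiability]
\label{thm:affine}
Let two parameterizations have the same law of $\ybar_{1:T}$. Suppose that, for some $t<T$, both satisfy the following.
\begin{enumerate}[label=\textup{(A\arabic*$'$)},leftmargin=3.2em]
\item\label{A1} \textbf{Regularity.} $f$ is continuous and injective, and $g$ is continuous.
\item\label{A2} \textbf{One Gaussian transition.} $\vx_t$ has full support, and $\vx_{t+1}\mid\vx_t\sim\cN(g(\vx_t),\mQ)$ with $\mQ\succ0$.
\item\label{A3} \textbf{Non-degeneracy.} $g$ is non-degenerate.
\end{enumerate}
Then $\hat D=D$, and $f=\hat f\circ\psi$ on $\R^D$ for an invertible affine map $\psi(\vx)=\mM\vx+\vc$. In particular, $\hat{\vx}_s=\psi(\vx_s)$ at every time $s$.
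\end{theorem}

The map $\psi$ is fixed by $f$ and $\hat f$, so it is common to all regimes. Step~3 restricts $\mM$ and does not assume Gaussian noise. Call the function $m_j:\cU\to\{0,1\}$ the \emph{signature} of coordinate $j$. The coordinates with a given signature form an \emph{intervention block}.

\begin{theorem}[Block identifiability under interventions]
\label{thm:block}
Let two parameterizations of Eq.~\eqref{eq:model} be related by $\hat{\vx}_s=\psi(\vx_s)=\mM\vx_s+\vc$ at all times and in all regimes, with $\mM$ invertible. Suppose also the following.
\begin{enumerate}[label=\textup{(B\arabic*$'$)},leftmargin=3.2em]
\item\label{B1} \textbf{Regularity and non-degeneracy.} $g$ and $\hat g$ are continuous, and $g$ is non-degenerate.
\item\label{B2} \textbf{Full support.} In every regime, the current state $\vx_t$ has full support.
\end{enumerate}
Then
\begin{equation}
\hat{\mD}_{\vu}\mM=\mM\mD_{\vu}\qquad\text{for all }\vu\in\cU .
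\label{eq:masks}
\end{equation}
Consequently, once its rows and columns are sorted by signature, $\mM$ is block diagonal, with one invertible square block for each intervention block.
\end{theorem}

\begin{assumption}[Unordered pairs condition]
\label{as:pairs}
Whenever $j\neq k$, some $\vu\in\cU$ has $m_j(\vu)\neq m_k(\vu)$.
\end{assumption}

\begin{corollary}[Permutation, scaling, and shift identifiability]
\label{cor:perm}
If Assumption~\ref{as:pairs} holds in the setting of Theorem~\ref{thm:block}, then $\mM$ is a scaled permutation matrix.
\end{corollary}

\section{Results}

We first recover the original statements, then compare the proofs, and finally give two examples that explain the hypotheses.

\subsection{Recovering the original theorems}
\label{sec:original}

\citet{tolle2026} take $f$, its inverse, and $g$ to be continuously differentiable, which gives all the continuity we need. Their conditions (A3) and (B1) ask for a point $\vx^*$ at which the Jacobian $\mJ_g(\vx^*)$ is invertible. Such a $g$ is non-degenerate: if $\vv^\top g$ is constant, then $\vv^\top\mJ_g(\vx^*)=0$, so $\vv=0$. This translation of their hypothesis is the only place where we differentiate.

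Their condition (A2) makes every transition Gaussian with positive-definite covariance. Then $\vx_2$ has full support for any initial law, so \ref{A2} holds with $t=2$ when $T\geq3$. Their proof also uses this horizon, since it considers times $t>2$. Their condition (B2) is \ref{B2}, and Assumptions~\ref{as:complete} and~\ref{as:pairs} are unchanged. Hence their Proposition~1, Theorems~2 and~3, and Corollary~4 all follow.

\subsection{Comparing with earlier proofs}

The table lists the work needed for the affine step in the original proof, in the exponential-family proof of \citet{lachapelle2022}, and here.

\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
 & \citet{tolle2026} & \citet{lachapelle2022} & This paper\\
\midrule
Equal images of $f,\hat f$ & used at the outset & derived first & a consequence\\
Jacobian change of variables & needed & needed & not needed\\
Pointwise density identity & needed & needed & not needed\\
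$\psi$ is affine & mixed derivative & system at $D+1$ points & change of basis\\
$\mM$ is invertible & rank of Jacobians & separate argument & same change of basis\\
\bottomrule
\end{tabular}
\end{center}

The saving comes from comparing the transitions of a single model with one another, directly on the signal space. The second model enters only by symmetry. In Step~3, the original proof differentiates two identities, substitutes one into the other, and cancels a Jacobian; we subtract the two identities as they stand. In Step~1, one induction replaces the separate treatment of marginals, pairs, and trajectories.

\subsection{Testing the hypotheses on two examples}

\paragraph{Equal laws need not give equal images.}
Let $D=1$, $g=\hat g=0$, and let the latent states be independent standard normal variables with distribution function $\Phi$. Put $f(x)=(\cos2\pi\Phi(x),\sin2\pi\Phi(x))$ and $\hat f=-f$. Both emissions are smooth, with smooth inverses on their images. Both models produce independent uniform points on the unit circle, yet the two images omit different points. So non-degeneracy cannot simply be dropped. Moreover, a proof that starts from a globally defined $\hat f^{-1}\circ f$ needs an additional argument for the existence of that map. Our proof does not have this step.

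\paragraph{Some condition on the horizon or the initial law is necessary.}
Let $T=2$, $D=N=2$, and in both models take initial state $0$, identity dynamics, and noise covariance $\mI$. Let $f$ be the identity, and let $\hat f$ rotate $\vx$ through the angle $\lVert\vx\rVert^2$. Then $\hat f$ is a diffeomorphism that fixes $0$ and preserves $\cN(0,\mI)$. The laws of $(\ybar_1,\ybar_2)$ agree, but $\hat f^{-1}\circ f$ is not affine. The support requirement in \ref{A2} thus makes explicit a condition that the original theorem also needs.

\section{Discussion}

The identifiability of nonlinear iSSMs rests on one fact used twice: the coordinates of $g$ are linearly independent modulo constants. In Step~2 it makes the likelihood ratios span the latent coordinates. In Step~3 it lets us cancel $g$.

\paragraph{Implications.}
Smoothness plays no role. The guarantees therefore apply to ReLU dynamics and injective ReLU emissions, as well as to smooth ones, provided that the dynamics are non-degenerate.

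\paragraph{Limitations.}
Like the original results, ours concern exact equality of distributions and give no finite-sample bound. Step~2 uses Gaussian noise whose covariance does not depend on the state. We have not revisited the observation-masking extension or the experiments of \citet{tolle2026}.

\appendix

\section{Identifiability Proofs}
\label{app:proofs}

\subsection{Setup}

We write $P$ and $\hat P$ for probabilities under the two parameterizations, and $f_\#\mu$ for the image of a measure $\mu$ under $f$. For a continuous injective emission $f$, define the \emph{readout} $r:\R^N\to\R^D$ to be $f^{-1}$ on the image of $f$ and $0$ elsewhere. It is Borel, because $f$ maps closed sets to countable unions of compact sets. Define $\hat r$ from $\hat f$ in the same way.

We use the almost-everywhere uniqueness of conditional laws and of densities, together with two elementary facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
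\item\label{F1} A continuous function that is almost surely constant under a law of full support is constant. Indeed, sets of probability one are dense.
\item\label{F2} If $\nu$ has density $\rho$ with respect to $\mu$, then $f_\#\nu$ has density $\rho\circ r$ with respect to $f_\#\mu$. Indeed, $r\circ f$ is the identity, so $\int_E\rho\circ r\,d(f_\#\mu)=\int_{f^{-1}(E)}\rho\,d\mu=(f_\#\nu)(E)$.
\end{enumerate}

\subsection{Step 1: Removing the observation noise}

\begin{proof}[Proof of Proposition~\ref{prop:denoise}]
We show by induction on $s$ that $H_s=(\ybar_{1:s},\vy_{s+1:T})$ has the same law in both models. The case $s=0$ is the hypothesis, and $s=T$ is the claim. Assume it for $s-1$, and let $W=(\ybar_{1:s-1},\vy_{s+1:T})$. For a Borel set $A$, put
\[
\mu(\cdot)=P(W\in A,\ \ybar_s\in\cdot\,)-\hat P(W\in A,\ \ybar_s\in\cdot\,).
\]
In both models, $\vy_s$ has law $K(\cdot\mid\ybar_s)$ given $(W,\ybar_s)$. By the induction hypothesis, for every Borel set $E$,
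\[
\int K(E\mid\vz)\,\mu(d\vz)=P(W\in A,\ \vy_s\in E)-\hat P(W\in A,\ \vy_s\in E)=0 .
\]
Assumption~\ref{as:complete} gives $\mu=0$. The two laws of $(W,\ybar_s)$ thus agree on rectangles, so the two laws of $H_s$ are equal.
\end{proof}

\subsection{Step 2: Affine identifiability as a change of basis}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Put $a=g\circ r$ and $\hat a=\hat g\circ\hat r$. By \ref{A2}, each model gives a version of the conditional law of $\ybar_{t+1}$ given $\ybar_t=\vz$. The two versions agree on a set $G$ with $P(\ybar_t\in G)=1$:
\begin{equation}
P_{\vz}:=f_\#\,\cN(a(\vz),\mQ)=\hat f_\#\,\cN(\hat a(\vz),\hat{\mQ}),\qquad\vz\in G .
\label{eq:kernel}
\end{equation}
Fix $\vz_0\in G$, write $P_*=P_{\vz_0}$, and identify functions on $\R^N$ that agree $P_*$-almost everywhere. In the ratio of two Gaussian densities with covariance $\mQ$, the quadratic terms cancel. Hence \ref{F2} gives, for each $\vz\in G$,
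\begin{equation}
\ell_{\vz}:=\log\frac{dP_{\vz}}{dP_*}=\bigl(a(\vz)-a(\vz_0)\bigr)^\top\mQ^{-1}\,r+\text{constant}.
\label{eq:ratio}
\end{equation}
Let $V$ be the linear span of $1$ and the functions $\ell_{\vz}$, $\vz\in G$.

\emph{The functions $1,r_1,\dots,r_D$ form a basis of $V$.} If $\vv$ is orthogonal to all the differences $a(\vz)-a(\vz_0)$, $\vz\in G$, then $\vv^\top g(\vx_t)$ is almost surely constant, so $\vv=0$ by \ref{F1} and \ref{A3}. These differences therefore span $\R^D$, and Eq.~\eqref{eq:ratio} gives $V=\operatorname{span}\{1,r_1,\dots,r_D\}$. The listed functions are linearly independent, because $r$ has law $\cN(a(\vz_0),\mQ)$ under $P_*$.

The space $V$ depends only on the measures $P_{\vz}$. By symmetry, $1,\hat r_1,\dots,\hat r_{\hat D}$ is also a basis of $V$. Hence $\hat D=D$, and $\hat r=\mM r+\vc$ holds $P_*$-almost everywhere for some invertible $\mM$ and some $\vc$.

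Finally, let $\vx\sim\cN(a(\vz_0),\mQ)$. Then $f(\vx)$ has law $P_*$, so by Eq.~\eqref{eq:kernel} it lies almost surely in the image of $\hat f$. Therefore
\[
f(\vx)=\hat f\bigl(\hat r(f(\vx))\bigr)=\hat f(\mM\vx+\vc)\qquad\text{almost surely}.
\]
By \ref{F1}, $f=\hat f\circ\psi$ everywhere. Since $\hat f$ is injective, $f(\vx_s)=\hat f(\hat{\vx}_s)$ forces $\hat{\vx}_s=\psi(\vx_s)$.
\end{proof}

\subsection{Step 3: Refinement under interventions}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Fix a regime $\vu$. For almost every $\vx$ under the law of $\vx_t$, the conditional law of $\hat{\vx}_{t+1}$ given $\hat{\vx}_t=\psi(\vx)$ is the image under $\psi$ of the conditional law of $\vx_{t+1}$ given $\vx_t=\vx$. Equating the means of these laws gives
\begin{equation}
F_{\vu}(\vx):=\hat{\mD}_{\vu}\,\hat g(\psi(\vx))-\mM\mD_{\vu}\,g(\vx)
=\psi(\mB\vu+\E\veps_t)-\hat{\mB}\vu-\E\hat{\veps}_t .
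\label{eq:means}
\end{equation}
By \ref{B1}, \ref{B2}, and \ref{F1}, each $F_{\vu}$ is constant on $\R^D$. Since $\mD_0=\hat{\mD}_0=\mI$,
\[
F_{\vu}-\hat{\mD}_{\vu}F_0=(\hat{\mD}_{\vu}\mM-\mM\mD_{\vu})\,g .
\]
The left side is constant. Non-degeneracy of $g$, applied to each row, gives Eq.~\eqref{eq:masks}.

Entry $(i,j)$ of that equation reads $(\hat m_i(\vu)-m_j(\vu))M_{ij}=0$. So $M_{ij}=0$ unless row $i$ and column $j$ have the same signature. The columns with a given signature are linearly independent and are supported on the rows with that signature, and the same holds with rows and columns exchanged. Each block is therefore square and invertible.
\end{proof}

\paragraph{From block to full identifiability.}
Assumption~\ref{as:pairs} says that the signatures $m_1,\dots,m_D$ are distinct. Every block is then a nonzero scalar, which proves Corollary~\ref{cor:perm}.\qed

\subsection{Nonlinear input maps}

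Apart from defining the masks, $\mB\vu$ and $\hat{\mB}\vu$ appear only in the constant on the right of Eq.~\eqref{eq:means}. They may therefore be replaced by deterministic maps $h(\vu)$ and $\hat h(\vu)$, provided that some regime has $h(\vu^0)=\hat h(\vu^0)=0$ and takes the role of $\vu=0$. This recovers Proposition~5 of \citet{tolle2026} with the same proof.

\end{document}
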